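\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\Acl}{A_{\mathrm{cl}}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\tr}{^{\mathsf{T}}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\q}{q}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{On Ellipsoidal Attractors under Uniform Sensor Quantization:\\
A Direct Proof for Krasovskii Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
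\maketitle

\begin{abstract}
A continuous-time linear plant under static state feedback is considered, with the state measured through a uniform quantizer that rounds toward zero. Ferrante, Gouaisbaut, and Tarbouriech gave matrix inequalities under which an ellipsoid is uniformly globally asymptotically stable for Krasovskii solutions, and showed them to be feasible when the unquantized closed-loop matrix is Hurwitz. A short proof of both statements is presented. It requires neither a description of the regularized quantizer nor the stability theory of differential inclusions. The stability proof remains valid for the non-strict inequalities, and it yields an explicit exponential bound on the distance to the ellipsoid. In a scalar example, the non-strict inequalities certify the smallest attractive interval, which the strict ones cannot do.

\medskip
\noindent\emph{Keywords:} Quantization, Krasovskii solutions, matrix inequalities, exponential stability.
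\end{abstract}

\section{Introduction}
A digital sensor reports the state of a plant with finite resolution. When the plant is unstable, this generally rules out asymptotic stabilization of the origin by static feedback, and one looks for a small set that attracts all trajectories; see \cite{Delchamps,BrockettLiberzon,Liberzon}. Quantization also makes the closed-loop vector field discontinuous, so that a generalized notion of solution is called for \cite{CeragioliDePersis}.

Ferrante, Gouaisbaut, and Tarbouriech \cite{FGT} treated both issues for linear state feedback with a uniform quantizer that rounds toward zero. Their main result is that a pair of inequalities, based on the sector conditions of \cite{FGT14,FGT15}, makes an ellipsoid $\A=\{x\colon V(x)\le 1\}$, $V(x)=x\tr Px$, uniformly globally asymptotically stable (UGAS) for Krasovskii solutions \cite[Proposition~4.1]{FGT}. The inequalities are feasible for every gain that stabilizes the unquantized plant \cite[Proposition~4.2]{FGT}, and they have an equivalent form with slack variables that is suited to design \cite[Proposition~4.3]{FGT}.

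The proof in \cite{FGT} is the simplest one known to us. It first extends the sector conditions to the Krasovskii regularization of the quantizer. It then shows that $\A$ is forward invariant and is reached in finite time. Finally, it deduces UGAS from general theorems on differential inclusions \cite{GST,TeelPraly}. Later work on sampled-data loops \cite{FT} and on discrete-time loops \cite{AFT} also argues separately inside and outside the attractor, and \cite{FT} relies again on the set-valued sector conditions.

\subsection*{Contribution}
We prove the three results of \cite{FGT} just quoted, with no additional assumption. Two observations shorten the stability proof.

The first is that one may regularize last. The Lyapunov inequality is linear in the velocity, so it passes from the discontinuous vector field to its regularization by itself. The sector conditions are then needed only for the single-valued quantizer.

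The second is that the inequality $\dot V\le\tau(1-V)$, which holds on the whole space, already contains Lyapunov stability of $\A$. After integration, the elementary bound
\[
1+\theta^2(2r+r^2)\le(1+\theta r)^2\qquad(0\le\theta\le1,\ r\ge0)
\]
turns it into an exponential estimate of the distance to $\A$. Invariance, stability, and uniform attractivity all follow from this one estimate. Table~\ref{tab} lists the steps that are avoided.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.16\textwidth}p{0.48\textwidth}p{0.26\textwidth}}
\hline
Step & Used in \cite{FGT} (numbering of that paper) & Used here\\
\hline
Regularization & Calculus rules as in \cite{PadenSastry}, a limit representation from \cite{Bacciotti}, and Lemma~4.2 & One supremum (Lemma~\ref{lem:reg})\\
UGAS & Lemma~2.1 and Propositions~2.1 and~2.2, resting on \cite[Propositions~6.10 and~7.5]{GST} and \cite[Propositions~1 and~3]{TeelPraly} & One integration, the bound above, and continuation of solutions\\
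Feasibility & A perturbation in one multiplier, a dual Lyapunov equation, inversion, congruence, and a Schur complement & A Lyapunov equation and a Schur complement\\
Slack variables & The projection lemma & An explicit choice\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab}
\end{table}

The ingredients have precedents. The matrix inequalities, and the S-procedure computation that leads to $\dot V\le\tau(1-V)$, are those of \cite{FGT}, where this bound is then used only on $\{V\ge1\}$. The bound itself is the basis of the invariant ellipsoid method \cite{Boyd,Poznyak}, and Fridman and Dambrine \cite{FridmanDambrine} used estimates of this type to obtain exponential convergence under quantization. That smooth Lyapunov inequalities survive regularization is folklore. Feasibility is obtained by scaling down a fixed Lyapunov matrix also in the discrete-time result \cite[Proposition~2]{AFT}, there with the help of the projection lemma. Our choice of slack variables is a familiar device of the descriptor and S-variable methods \cite{Fridman,Ebihara}. What we contribute is the direct route from these ingredients to UGAS.

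Besides calculus and linear algebra, including Lyapunov's matrix equation and Schur complements, we quote only the local existence of Krasovskii solutions, on which \cite{FGT} relies as well.

Section~\ref{sec:back} contains the definitions and the only lemma. Section~\ref{sec:prob} describes the system, and Section~\ref{sec:main} gives the proofs. Computational consequences and an example follow in Sections~\ref{sec:num} and~\ref{sec:ex}.

\medskip
{\small\noindent\textbf{Notation:}
We write $|x|$ for the Euclidean norm, $\mathbb{B}$ for its closed unit ball, $|x|_\A$ for the Euclidean distance from $x$ to $\A$, and $\overline{\operatorname{co}}$ for the closed convex hull. For a square matrix, $\He(W)=W+W\tr$. Inequalities between symmetric matrices refer to definiteness, and $\bullet$ marks a block determined by symmetry. For $P=P\tr>0$, we set $\mathcal{E}(P)=\{x\colon x\tr Px\le1\}$.\par}

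\section{Background on differential inclusions}
\label{sec:back}
\subsection{Preliminary definitions}
Let $X\colon\R^n\to\R^n$ be locally bounded. The Krasovskii regularization of $\dot x=X(x)$ is
\begin{equation}
\label{eq:inc}
\dot x\in\Kr[X](x)\coloneqq\bigcap_{\rho>0}\overline{\operatorname{co}}\,X(x+\rho\mathbb{B}).
\end{equation}
Since $X$ is bounded on bounded sets, so is $\Kr[X]$. We use the notions of solution and stability adopted in \cite{FGT}.

\begin{definition}[Krasovskii solution]
A solution to \eqref{eq:inc} is a locally absolutely continuous function $\phi$, defined on an interval $\dom\phi\subset[0,\infty)$ that contains $0$, with $\dot\phi(t)\in\Kr[X](\phi(t))$ for almost every $t$. It is \emph{maximal} if no solution properly extends it, and \emph{complete} if $\dom\phi=[0,\infty)$.
\end{definition}

\begin{definition}[UGAS]
\label{def:ugas}
A closed set $\A\subset\R^n$ is UGAS for \eqref{eq:inc} if:
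\begin{itemize}
\item[(a)] all maximal solutions are complete;
\item[(b)] for some continuous, strictly increasing, unbounded function $\alpha$ with $\alpha(0)=0$, all solutions satisfy $|\phi(t)|_\A\le\alpha(|\phi(0)|_\A)$ on $\dom\phi$;
\item[(c)] for all $\varepsilon,\mu>0$ there is $T>0$ such that all solutions with $|\phi(0)|_\A\le\mu$ satisfy $|\phi(t)|_\A\le\varepsilon$ for $t\in\dom\phi$, $t\ge T$.
\end{itemize}
\end{definition}

\subsection{Technical results}
The classical existence theorem reads as follows \cite{Hajek}; see also \cite[Chapter~2]{AubinCellina}.
\begin{itemize}
\item[(E)] \emph{If $X$ is locally bounded, then for each $x_0\in\R^n$ there are $h>0$ and a solution $\phi\colon[0,h]\to\R^n$ to \eqref{eq:inc} with $\phi(0)=x_0$.}
\end{itemize}
It will serve only for item (a) of Definition~\ref{def:ugas}.

\begin{lemma}
\label{lem:reg}
Let $X$ be locally bounded, $V\colon\R^n\to\R$ continuously differentiable, and $w\colon\R^n\to\R$ continuous. If $\langle\nabla V(y),X(y)\rangle\le w(y)$ for all $y\in\R^n$, then $\langle\nabla V(x),f\rangle\le w(x)$ for all $x\in\R^n$ and $f\in\Kr[X](x)$.
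\end{lemma}
\begin{proof}
A linear functional has the same supremum on a set and on its closed convex hull. Hence, for each $\rho>0$,
\[
\langle\nabla V(x),f\rangle
\le\sup_{|y-x|\le\rho}\langle\nabla V(x),X(y)\rangle
\le\sup_{|y-x|\le\rho}\Bigl(w(y)+|\nabla V(x)-\nabla V(y)|\,|X(y)|\Bigr).
\]
The right-hand side tends to $w(x)$ as $\rho\to0$.
\end{proof}

\section{Problem statement}
\label{sec:prob}
\subsection{System description}
Let $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $K\in\R^{m\times n}$, and $\Delta=(\delta_1,\dots,\delta_n)\tr$ with all $\delta_i>0$. The plant $\dot x=Ax+Bu$ is driven by $u=K\q(x)$, where
\[
\q_i(x)=\delta_i\sign(x_i)\left\lfloor |x_i|/\delta_i\right\rfloor,\qquad i=1,\dots,n.
\]
Put $\Acl=A+BK$. The closed-loop system is
\begin{equation}
\label{eq:cl}
\dot x\in\Kr[Z](x),\qquad Z(x)\coloneqq Ax+BK\q(x)=\Acl x+BK(\q(x)-x).
\end{equation}
The number $\q_i(x)$ lies between $0$ and $x_i$, within $\delta_i$ of $x_i$. Therefore $Z$ is locally bounded, and the error $v=\q(x)-x$ satisfies the sector conditions
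\begin{equation}
\label{eq:sector}
v_i^2\le\delta_i^2,\qquad v_i(v_i+x_i)=(\q_i(x)-x_i)\q_i(x)\le0,\qquad i=1,\dots,n.
\end{equation}
The two problems posed in \cite{FGT} are the following.

\begin{problem}[Stability analysis]
\label{pb:an}
For a prescribed gain $K$, find a compact set that contains the origin and is UGAS for \eqref{eq:cl}.
\end{problem}

\begin{problem}[Stabilization]
\label{pb:st}
Find a gain $K$ together with such a set.
\end{problem}

\section{Main results}
\label{sec:main}
For a symmetric matrix $P$, diagonal matrices $S_1,S_2$, all of size $n\times n$, and a scalar $\tau$, let
\[
M\coloneqq\begin{bmatrix}\He(P\Acl)+\tau P&PBK-S_2\\ \bullet&-S_1-2S_2\end{bmatrix}.
\]
The conditions of \cite{FGT} are
\begin{equation}
\label{eq:strict}
P>0,\qquad S_1,S_2>0,\qquad\tau>0,\qquad M<0,\qquad\Delta\tr S_1\Delta\le\tau.
\end{equation}
Expanding the quadratic form gives, for all $x,v\in\R^n$,
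\begin{equation}
\label{eq:form}
\begin{bmatrix}x\\v\end{bmatrix}\tr M\begin{bmatrix}x\\v\end{bmatrix}
=2x\tr P(\Acl x+BKv)+\tau x\tr Px-v\tr S_1v-2v\tr S_2(v+x).
\end{equation}

\subsection{Stability analysis}
Our first statement contains \cite[Proposition~4.1]{FGT}, since \eqref{eq:strict} implies its hypotheses.

\begin{proposition}
\label{prop:main}
Let $P=P\tr>0$, let $S_1,S_2\ge0$ be diagonal, and let $\tau>0$. Suppose that $M\le0$ and $\Delta\tr S_1\Delta\le\tau$. Then $\A=\mathcal{E}(P)$ is UGAS for \eqref{eq:cl}, and so solves Problem~\ref{pb:an}. Moreover, every solution $\phi$ to \eqref{eq:cl} satisfies
\begin{equation}
\label{eq:exp}
|\phi(t)|_\A\le\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}}\;e^{-\tau t/2}\,|\phi(0)|_\A\qquad\forall t\in\dom\phi.
\end{equation}
\end{proposition}

\begin{proof}
Let $V(x)=x\tr Px$. By \eqref{eq:form} with $v=\q(x)-x$, and then by \eqref{eq:sector},
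\[
\langle\nabla V(x),Z(x)\rangle+\tau V(x)\le v\tr S_1v+2v\tr S_2(v+x)\le\Delta\tr S_1\Delta\le\tau\qquad\forall x\in\R^n.
\]
Lemma~\ref{lem:reg} gives $\langle\nabla V(x),f\rangle\le\tau(1-V(x))$ for all $x$ and all $f\in\Kr[Z](x)$. Thus, for any solution $\phi$, the locally absolutely continuous function $t\mapsto e^{\tau t}(V(\phi(t))-1)$ has a nonpositive derivative almost everywhere, and
\begin{equation}
\label{eq:int}
V(\phi(t))\le1+e^{-\tau t}\bigl(V(\phi(0))-1\bigr)\qquad\forall t\in\dom\phi.
\end{equation}

Fix $t\in\dom\phi$, and put $\theta=e^{-\tau t/2}\le1$ and $r=\sqrt{\lambda_{\max}(P)}\,|\phi(0)|_\A$. The function $\sqrt V$ is a norm with unit ball $\A$. The triangle inequality, applied through the point of $\A$ nearest to $\phi(0)$, gives $\sqrt{V(\phi(0))}\le1+r$. By \eqref{eq:int},
\[
V(\phi(t))\le1+\theta^2(2r+r^2)\le(1+\theta r)^2.
\]
Hence $\phi(t)=(1+\theta r)z$ for some $z\in\A$, and
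\[
|\phi(t)|_\A\le|\phi(t)-z|=\theta r|z|\le\theta r/\sqrt{\lambda_{\min}(P)}.
\]
This is \eqref{eq:exp}. It implies items (b), with $\alpha$ linear, and (c) of Definition~\ref{def:ugas}.

For item (a), let $\phi$ be a solution with $T=\sup\dom\phi<\infty$. By \eqref{eq:int}, $\phi$ is bounded. As $\Kr[Z]$ is bounded on bounded sets, $\phi$ is Lipschitz, so it extends to a solution on $[0,T]$. By (E), it then extends beyond $T$. Thus $\phi$ is not maximal.
\end{proof}

\begin{remark}
\label{rem:finite}
The proof in \cite{FGT} also shows that, under \eqref{eq:strict}, maximal solutions enter $\A$ in finite time. This too follows from \eqref{eq:int}. If $M<0$, the hypotheses of Proposition~\ref{prop:main} still hold when $P$ is replaced by $\eta P$, for some $\eta>1$ close to $1$. Then $\eta V(\phi(t))\le1+e^{-\tau t}\eta V(\phi(0))$, so $\phi(t)\in\A$ whenever $e^{\tau t}\ge\eta V(\phi(0))/(\eta-1)$.
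\end{remark}

We turn to feasibility. The next statement contains \cite[Proposition~4.2]{FGT}.

\begin{proposition}
\label{prop:feas}
For a given $\tau>0$, conditions \eqref{eq:strict} have a solution $(P,S_1,S_2)$ if and only if $\Acl+\frac\tau2\Id$ is Hurwitz. In particular, they have a solution $(P,S_1,S_2,\tau)$ if and only if $A+BK$ is Hurwitz.
\end{proposition}

\begin{proof}
The upper left block of $M$ is $\He\bigl(P(\Acl+\frac\tau2\Id)\bigr)$, so necessity follows from Lyapunov's theorem. Conversely, let $W=W\tr>0$ solve $\He\bigl(W(\Acl+\frac\tau2\Id)\bigr)=-\Id$. For $\varepsilon>0$, take
\[
P=\varepsilon W,\qquad S_1=\frac{\tau}{|\Delta|^2}\Id,\qquad S_2=\varepsilon\Id.
\]
Then $\Delta\tr S_1\Delta=\tau$ and, with $C=WBK-\Id$,
\[
M=\begin{bmatrix}-\varepsilon\Id&\varepsilon C\\ \bullet&-S_1-2\varepsilon\Id\end{bmatrix}.
\]
The Schur complement of the block $-\varepsilon\Id$ is $-S_1+\varepsilon(C\tr C-2\Id)$. For small $\varepsilon$ it is negative definite, and hence so is $M$.
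\end{proof}

\subsection{Stabilization}
For Problem~\ref{pb:st}, the products of $P$ and $K$ are removed in \cite{FGT} by means of the matrix
\[
N\coloneqq\begin{bmatrix}
-\He(X_1)&P-X_2+X_1\tr\Acl&X_1\tr BK\\
\bullet&\He(X_2\tr\Acl)+\tau P&X_2\tr BK-S_2\\
\bullet&\bullet&-S_1-2S_2
\end{bmatrix}.
\]
The same small-parameter argument proves \cite[Proposition~4.3]{FGT}.

\begin{proposition}
\label{prop:slack}
Let $P=P\tr$, diagonal $S_1,S_2$, a gain $K$, and a scalar $\tau$ be given. Then $M<0$ if and only if $N<0$ for some $X_1,X_2\in\R^{n\times n}$.
\end{proposition}

\begin{proof}
The quadratic form of $N$ at $(f,x,v)\in\R^{3n}$ is
\[
2(X_1f+X_2x)\tr(\Acl x+BKv-f)+2x\tr Pf+\tau x\tr Px-v\tr S_1v-2v\tr S_2(v+x).
\]
For $f=\Acl x+BKv$ this is \eqref{eq:form}, so $N<0$ implies $M<0$. Conversely, let $M<0$, and take $X_1=\varepsilon\Id$ and $X_2=P$ with $\varepsilon>0$. With $D=\begin{bmatrix}\Acl&BK\end{bmatrix}$,
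\[
N=\begin{bmatrix}-2\varepsilon\Id&\varepsilon D\\ \bullet&M\end{bmatrix}.
\]
The Schur complement of the block $-2\varepsilon\Id$ is $M+\frac\varepsilon2D\tr D$, which is negative definite for small $\varepsilon$.
\end{proof}

\section{Numerical issues}
\label{sec:num}
For fixed $K$ and $\tau$, the conditions above are linear matrix inequalities. If $\Acl$ is Hurwitz, Proposition~\ref{prop:feas} shows that \eqref{eq:strict} is feasible exactly for $0<\tau<2\min|\operatorname{Re}\lambda|$, the minimum being over the eigenvalues $\lambda$ of $\Acl$. Sufficiency of this range was already noted in \cite{FGT}. For each such $\tau$, the proofs of Propositions~\ref{prop:feas} and~\ref{prop:slack} produce a feasible point, slack variables included, from a single Lyapunov equation. We do not revisit the design algorithm of \cite{FGT}; any feasible point that it returns comes with the bound \eqref{eq:exp}.

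\section{Numerical example}
\label{sec:ex}
\begin{example}
Let $n=m=1$, $A=B=\delta_1=1$, and $K=-2$, so that $Z(x)=x-2\q(x)$. For $P=\frac14$, $S_1=\tau=1$, and $S_2=0$, we have $\Delta\tr S_1\Delta=\tau$ and
\[
M=-\begin{bmatrix}1/4&1/2\\1/2&1\end{bmatrix}\le0.
\]
By Proposition~\ref{prop:main}, $\A=[-2,2]$ is UGAS, and $|\phi(t)|_\A\le e^{-t/2}|\phi(0)|_\A$.

Since $Z(x)=x-2$ on $[1,2)$ and $Z(x)=x-4$ on $[2,3)$, the set $\Kr[Z](2)=[-2,0]$ contains $0$. Thus $\phi\equiv2$ is a solution and, by symmetry, so is $\phi\equiv-2$. Hence $\A$ is the smallest closed interval that attracts all solutions. It cannot be obtained from the strict conditions \eqref{eq:strict}. Otherwise, as in Remark~\ref{rem:finite}, $\mathcal{E}(\eta P)$ would be UGAS for some $\eta>1$, although it does not contain $\pm2$.
\end{example}

\section{Conclusion}
For linear state feedback with a uniform quantizer that rounds toward zero, the stability theorem of \cite{FGT} follows from one scalar inequality, which is checked before regularization and integrated along solutions. The argument allows non-strict matrix inequalities and gives an explicit exponential estimate of the distance to the ellipsoid. Feasibility for Hurwitz $A+BK$ and the slack variable form each follow from an explicit choice of variables and a Schur complement.

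\begin{thebibliography}{99}
\small
\bibitem{AFT} S.~Alsamadi, F.~Ferrante, and S.~Tarbouriech. Anti-windup-like compensator synthesis for discrete-time quantized control systems. arXiv:2202.04610, 2022.

\bibitem{AubinCellina} J.-P.~Aubin and A.~Cellina. \emph{Differential Inclusions}. Springer, 1984.

\bibitem{Bacciotti} A.~Bacciotti. Stabilization by means of state space depending switching rules. \emph{Systems \& Control Letters}, 53:195--201, 2004.

\bibitem{Boyd} S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan. \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{BrockettLiberzon} R.~W.~Brockett and D.~Liberzon. Quantized feedback stabilization of linear systems. \emph{IEEE Trans. Automatic Control}, 45:1279--1289, 2000.

\bibitem{CeragioliDePersis} F.~Ceragioli and C.~De~Persis. Discontinuous stabilization of nonlinear systems: quantized and switching controls. \emph{Systems \& Control Letters}, 56:461--473, 2007.

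\bibitem{Delchamps} D.~F.~Delchamps. Stabilizing a linear system with quantized state feedback. \emph{IEEE Trans. Automatic Control}, 35:916--924, 1990.

\bibitem{Ebihara} Y.~Ebihara, D.~Peaucelle, and D.~Arzelier. \emph{S-Variable Approach to LMI-Based Robust Control}. Springer, 2015.

\bibitem{FGT14} F.~Ferrante, F.~Gouaisbaut, and S.~Tarbouriech. Dynamic output-feedback controller design for continuous-time linear systems with actuator and sensor quantization. Conference paper, HAL: hal-01767351.

\bibitem{FGT15} F.~Ferrante, F.~Gouaisbaut, and S.~Tarbouriech. Stabilization of continuous-time linear systems subject to input quantization. \emph{Automatica}, 58:167--172, 2015.

\bibitem{FGT} F.~Ferrante, F.~Gouaisbaut, and S.~Tarbouriech. On sensor quantization in linear control systems: Krasovskii solutions meet semidefinite programming. \emph{IMA J. Mathematical Control and Information}, 37(2):395--417, 2020. Corrected version: arXiv:2112.10448.

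\bibitem{FT} F.~Ferrante and S.~Tarbouriech. Sampled-data control design for systems with quantized actuators. arXiv:2208.05694, 2022.

\bibitem{Fridman} E.~Fridman. \emph{Introduction to Time-Delay Systems: Analysis and Control}. Birkh\"auser, 2014.

\bibitem{FridmanDambrine} E.~Fridman and M.~Dambrine. Control under quantization, saturation and delay: an LMI approach. \emph{Automatica}, 45:2258--2264, 2009.

\bibitem{GST} R.~Goebel, R.~G.~Sanfelice, and A.~R.~Teel. \emph{Hybrid Dynamical Systems}. Princeton University Press, 2012.

\bibitem{Hajek} O.~H\'ajek. Discontinuous differential equations, I. \emph{J. Differential Equations}, 32:149--170, 1979.

\bibitem{Liberzon} D.~Liberzon. \emph{Switching in Systems and Control}. Birkh\"auser, 2003.

\bibitem{PadenSastry} B.~E.~Paden and S.~S.~Sastry. A calculus for computing Filippov's differential inclusion with application to the variable structure control of robot manipulators. \emph{IEEE Trans. Circuits and Systems}, 34:73--82, 1987.

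\bibitem{Poznyak} A.~Poznyak, A.~Polyakov, and V.~Azhmyakov. \emph{Attractive Ellipsoids in Robust Control}. Birkh\"auser, 2014.

\bibitem{TeelPraly} A.~R.~Teel and L.~Praly. A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 5:313--367, 2000.
\end{thebibliography}

\end{document}
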